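# Log-Lipschitz Dynamics from Gaussian Conditional Mean Embeddings: Sharp Regularity and Minimax Certificates on Compact Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based control of unknown stochastic systems usually assumes that conditional expectation maps a reproducing kernel Hilbert space into itself. We ask what this assumption says about the dynamics. For the Gaussian kernel and compactly supported transitions, we show that it forces them to be nearly Lipschitz. Suppose that, on a cube and modulo constants, the operator has norm at most $B=\Lambda^\Lambda\ge1$. Then states at distance $\eta$ in a smaller cube have successor distributions within Wasserstein distance $O(\eta(\Lambda+\log(1/\eta)))$, and both terms are sharp.

We use this structure to determine the minimax width of reach-avoid certificates computed from $N$ i.i.d. transitions. For bounded transition densities, regions of finite perimeter and a fixed horizon, the width is of order $(\log N/N)^{1/(n+1)}$ in dimension $n\ge2$, and $\log N/\sqrt N$ for $n=1$. Our lower bounds use systems whose embedding is well specified up to an intercept.

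**Keywords:** Stochastic Systems, Data-Driven Control, Conditional Mean Embeddings, Wasserstein Distance, Uncertain MDPs, Sample Complexity

## 1 Introduction

Every guarantee for a system known only through data rests on an assumption that links sampled states to unsampled ones. Two such assumptions are common. The first is that the dynamics are Lipschitz. The second is that the *conditional mean embedding* (CME) of the transition kernel is well specified, so that conditional expectation preserves a *reproducing kernel Hilbert space* (RKHS) [2]. This work asks how much of the first assumption is contained in the second.

CMEs have been applied to stochastic reachability and safe control [3, 4]. Their optimal learning rates are known [5], but these concern test functions in the RKHS, whereas specifications involve indicator functions. Gracia and Lahijanian [1] obtain formal guarantees by abstracting a CME into an *uncertain Markov decision process* (UMDP) whose ambiguity sets are balls in *maximum mean discrepancy* (MMD). Their general result assumes a well-specified CME together with a finite-sample bound. For an explicit bound they turn to Lipschitz dynamics, and pass from Wasserstein distance to MMD [1, Section 5.1]. They do not consider the converse direction, or the rate at which certificates can shrink.

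A converse looks unlikely at first. A norm bound $B$ makes the transition kernel $O(B)$-Lipschitz in MMD, but no power of the Gaussian MMD controls the Wasserstein distance, even on a compact set [7, 8]. Deterministic maps that preserve the Gaussian RKHS are affine [9, 10]. For stochastic systems, Colbrook et al. [11] characterize invariance by a domination between kernels, and note that such rigidity need not persist. We know of no earlier Hölder estimate in Wasserstein distance, and no polynomial rate for certificates, that follows from Gaussian invariance. Polynomial rates are available under other hypotheses. For example, [12] estimates transition probabilities at rate $N^{-1/(n+3)}$ under bounds on second and third derivatives of the density.

In this work, we combine invariance with the fact that conditional expectation does not increase the supremum norm. Together they imply that the system can raise the frequency of a test function by only a constant factor. For the Gaussian kernel and compactly supported transitions, we obtain:

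1. the exact order of the interior Wasserstein modulus of continuity, jointly in the distance and in $B$ (Theorems 3 and 9);
2. a sound UMDP abstraction for an arbitrary sampling distribution, with no Lipschitz assumption (Corollary 5);
3. for bounded densities, regions of finite perimeter and a fixed horizon, a synthesis algorithm whose certificates have minimax width, including the logarithms (Theorems 7 and 10).

Several ingredients are borrowed. Summing Bernstein's inequality over dyadic scales is the classical route to inverse approximation theorems [19], and it produces the same logarithm for functions of operators in [14]. That Riesz products can behave like an $\ell^1$ basis is known [15]; we prove the variant we need. Our estimator telescopes in the manner of multilevel Monte Carlo [16], and Lemma 6 contains a simple case of the stability of Besov spaces under truncation [17].

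## 2 Basic Notation

Fix $0<r<1\le R$ and the cubes
$$D_0=[-r,r]^n\subset D_1=[-\tfrac{1+r}2,\tfrac{1+r}2]^n\subset D=[-1,1]^n\subseteq X=[-R,R]^n .$$
We write $P_D$ for the uniform distribution on $D$, $e_1$ for the first coordinate vector, and $\|f\|_E=\sup_E|f|$. The 1-Wasserstein distance is $\mathcal W(\nu,\nu')=\sup\int f\,d(\nu-\nu')$, over 1-Lipschitz $f$. Degrees of polynomials are total degrees unless stated otherwise.

For $B\ge1$, let $\Lambda=\Lambda(B)\ge1$ solve $\Lambda^\Lambda=B$, so that $\Lambda\sim\log B/\log\log B$ as $B\to\infty$. Put
$$\Omega_B(\eta)=\min\{1,\ \eta(\Lambda+\log(1/\eta))\}.$$
Unless stated otherwise, positive constants $c,C,C_0,C_1,\dots$ depend only on $n,r,R$ and the kernel bandwidth $\sigma$.

## 3 Problem Formulation

Consider the system $\boldsymbol x_{t+1}\sim\mathcal T(\cdot\mid x_t,u_t)$ on $\mathbb R^n$, with controls in a finite set $U$. Write
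$$\mathcal T_uf(x)=\int f(y)\,\mathcal T(dy\mid x,u).$$
Given Borel sets $X_{\rm reach}\subseteq X_{\rm safe}\subseteq D_0$, the specification $\varphi$ asks to reach $X_{\rm reach}$ within $T$ steps without first leaving $X_{\rm safe}$.

The kernel $\mathcal T$ is unknown. For each $u$ we observe $N$ independent pairs $(\hat x^{(i)},\hat x_+^{(i)})$, where $\hat x^{(i)}$ is drawn from a distribution $P$ on $D$ and $\hat x^{(i)}_+\sim\mathcal T(\cdot\mid\hat x^{(i)},u)$.

A *certificate* consists of a policy $\pi$ and functions $\underline p\le\overline p$. It is *valid* if $\Pr^\pi_{x}[\varphi]\in[\underline p(x),\overline p(x)]$ for all $x$. Its *width* is $\sup_x(\overline p(x)-\underline p(x))$.

**Problem 1 (Regularity).** Under Assumptions 1 and 2 below, how large can $\mathcal W(\mathcal T(\cdot\mid x,u),\mathcal T(\cdot\mid x',u))$ be when $|x-x'|\le\eta$?

**Problem 2 (Optimal Certificates).** If Assumption 3 also holds, what is the smallest width that can be guaranteed from $N$ samples?

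## 4 Preliminaries

### 4.1 Conditional Mean Embeddings

Let $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$, with RKHS $\mathcal H_k$, and let $\omega(x)=k(x,0)$. The functions $\omega(x)x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H_k$ [18]. Let $\mathcal H_K\cong\mathcal H_k\otimes\mathcal H_k$ be the space of $\mathcal H_k$-valued functions with kernel $K=k\,\mathrm{Id}$. A signed measure $\nu$ has embedding $\Psi(\nu)=\int k(\cdot,y)\,\nu(dy)$, and the CME is $\mu_u(x)=\Psi(\mathcal T(\cdot\mid x,u))$.

**Assumption 1 (Invariance).** There is $B\ge1$ such that, for all $u\in U$ and $h\in\mathcal H_k$, we have $\mathcal T_uh=a+g$ on $D$ for some $a\in\mathbb R$ and some $g\in\mathcal H_k$ with $\|g\|_{\mathcal H_k}\le B\|h\|_{\mathcal H_k}$.

**Assumption 2 (Compact support).** $\mathcal T(X\mid x,u)=1$ for all $x\in D$ and $u\in U$.

We call a system *$B$-well specified with intercept* if, on $D$, each $\mu_u$ is a constant element of $\mathcal H_k$ plus a function of $\mathcal H_K$-norm at most $B$. Since $\mathcal T_uh(x)=\langle\mu_u(x),h\rangle$, this implies Assumption 1. In particular, so does the condition $\mu_u\in\mathcal H_K$ of [1].

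We work modulo constants, as in [6], because $\mathcal H_k$ contains no nonzero constant [18]. Without the intercept, even a system that forgets its state would be excluded. Assumption 2 is that of [1], imposed on a cube around $X_{\rm safe}$.

### 4.2 Polynomials and Band-Limited Functions

We use the following classical facts (see [19] for F1–F3).

- **(F1)** A univariate polynomial $q$ of degree at most $d$ satisfies $|q'(t)|\le d\|q\|_{[-1,1]}/\sqrt{1-t^2}$. Hence, in $n$ variables, $\|\nabla^iq\|_{D_1}\le Cd^i\|q\|_D$ for $i=1,2$.
- **(F2)** A univariate complex polynomial $q$ of degree at most $d$ satisfies $|q(z)|\le3^d\|q\|_{[-1,1]}$ for $|z|=1$.
- **(F3)** For odd $m$, $\tau_m(t)=\sin(m\arcsin t)$ is a polynomial of degree $m$. It satisfies $|\tau_m(t)|\le\min\{1,m|t|\}$ on $[-1,1]$, and $\tau_m(t)\ge2mt/\pi$ on $[0,1/m]$.
- **(F4)** Let $\mathcal E_m$ be the set of bounded continuous real functions on $\mathbb R^n$ with Fourier support in the ball of radius $m$. Each $f\in\mathcal E_m$ is entire, with $|f(z)|\le\|f\|_\infty e^{m|\operatorname{Im}z|}$.

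Let $\phi$ be the probability density proportional to $\prod_i\operatorname{sinc}^4(y_i/(4\sqrt n))$, where $\operatorname{sinc}t=\sin t/t$. It is even, has a finite first moment, and lies in $\mathcal E_1$. Let $\Phi_j$ denote convolution with $\phi_j=2^{jn}\phi(2^j\cdot)$, and put $\Delta_0=\Phi_0$ and $\Delta_j=\Phi_j-\Phi_{j-1}$. Both $\Phi_j$ and $\Delta_j$ map bounded functions into $\mathcal E_{2^j}$.

**Lemma 1.** Let $C_0=\max\{9^n,\,9^n\sigma^2,\,2en/\sigma^2\}$, and let $d\ge1$ be an integer.

(a) A real polynomial $p$ of degree at most $d$ satisfies $\|\omega p\|_{\mathcal H_k}\le(C_0d)^{d/2}\|p\|_D$. If $p$ is instead $\mathcal H_k$-valued, then $\|\omega p\|_{\mathcal H_K}\le(C_0d)^{d/2}\sup_D\|p\|_{\mathcal H_k}$.

(b) For every $g\in\mathcal H_k$ there is a polynomial $q$ of degree less than $d$ with $\|g-q\|_D\le(C_0/d)^{d/2}\|g\|_{\mathcal H_k}$.

*Proof.* (a) If $p=\sum p_\alpha x^\alpha$, the squared norm of $\omega p$ is
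$$\sum\sigma^{2|\alpha|}\alpha!\,\|p_\alpha\|^2\le\max\{1,\sigma\}^{2d}d^d\sum\|p_\alpha\|^2 .$$
The last sum is the mean of $\|p\|^2$ over the torus $|z_1|=\dots=|z_n|=1$. Pairing $p$ with unit vectors and applying (F2) in each variable bounds it by $9^{nd}\sup_D\|p\|^2$.

(b) We have $\|\partial_v^dk(\cdot,x)\|_{\mathcal H_k}^2=(2d-1)!!\,(|v|/\sigma)^{2d}\le2^dd!\,(|v|/\sigma)^{2d}$. So the Taylor remainder of $g$ at the origin is at most $\|g\|_{\mathcal H_k}(2n/\sigma^2)^{d/2}/\sqrt{d!}$ on $D$. Now use $d!\ge(d/e)^d$. ∎

## 5 Regularity and UMDP Abstraction

In this section, we prove the upper bound for Problem 1 and derive an abstraction from it. Assumptions 1 and 2 hold throughout.

### 5.1 Explicit Consequences of Assumption 1

Entering $\mathcal H_k$ at degree $d$ costs a factor of about $d^{d/2}$, by Lemma 1(a). Leaving it gains the same factor, by Lemma 1(b). The two cancel, and $B$ only shifts the degree by $O(\Lambda)$.

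**Proposition 2 (Frequency preservation).** There is an integer $C_1$ such that the following hold for all $u\in U$, $m\ge1$ and $f\in\mathcal E_m$.

(a) For each integer $l\ge m+\Lambda$, some polynomial $q_l$ of degree at most $C_1l$ satisfies $\|\mathcal T_uf-q_l\|_D\le e^{-l}\|f\|_\infty$.

(b) For $i=1,2$, we have $\|\nabla^i\mathcal T_uf\|_{D_1}\le C(m+\Lambda)^i\big(\|\mathcal T_uf\|_D+e^{-m}\|f\|_\infty\big)$.

*Proof.* Let $\|f\|_\infty=1$, and put $F=f/\omega$. For $y\in X$ and complex $\zeta$ with $|\zeta|=e$, (F4) gives
$$|F(\zeta y)|\le\exp\big(emR\sqrt n+e^2R^2n/2\sigma^2\big)\le e^{(C_2-2)l}$$
for a suitable integer $C_2$. By Cauchy's estimate, the homogeneous Taylor term of $F$ of degree $i$ is at most $e^{(C_2-2)l-i}$ on $X$. The Taylor polynomial $p$ of degree $C_2l$ therefore satisfies $\|F-p\|_X\le e^{-2l}$, and so $\|p\|_D\le C$. Since $\mathcal T(\cdot\mid x,u)$ is a probability measure on $X$,
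$$\|\mathcal T_uf-\mathcal T_u(\omega p)\|_D\le\|f-\omega p\|_X\le e^{-2l}. \tag{1}$$

By Assumption 1, $\mathcal T_u(\omega p)=a+g$ on $D$. Lemma 1(a) and the inequality $B\le l^l$ give
$$\|g\|_{\mathcal H_k}\le Cl^l(C_0C_2l)^{C_2l/2}\le(C_3l)^{C_3l}$$
for some $C_3\ge1$. Choose an integer $C_1\ge e^2C_0C_3$. By Lemma 1(b) with $d=C_1l$, the function $g$ is within
$$(e^2C_3l)^{-C_3l}(C_3l)^{C_3l}\le e^{-2l}$$
of a polynomial of degree less than $C_1l$ on $D$. Together with (1), this proves (a).

For (b), let $l_0=\lceil m+\Lambda\rceil$ and write $\mathcal T_uf=q_{l_0}+\sum_{l\ge l_0}(q_{l+1}-q_l)$. Apply (F1) to each term, using $\|q_{l_0}\|_D\le\|\mathcal T_uf\|_D+e^{-l_0}$ and $\|q_{l+1}-q_l\|_D\le2e^{-l}$. ∎

**Theorem 3 (Regularity).** Under Assumptions 1 and 2, for all $u\in U$, $\eta\in(0,r]$ and $x,x'\in D_0$ with $|x-x'|\le\eta$,
$$\mathcal W\big(\mathcal T(\cdot\mid x,u),\mathcal T(\cdot\mid x',u)\big)\le C\,\Omega_B(\eta).$$

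*Proof.* It suffices to test against 1-Lipschitz functions $f$ on $\mathbb R^n$ with $\|f\|_\infty\le R\sqrt n$. For these, $\|f-\Phi_jf\|_\infty$ and $\|\Delta_jf\|_\infty$ are at most $C2^{-j}$. Take $J=\lceil\log_2(1/\eta)\rceil$ and apply Proposition 2(b) to $\Delta_0f,\dots,\Delta_Jf$. This gives
$$|\mathcal T_uf(x)-\mathcal T_uf(x')|\le C2^{-J}+C\eta\sum_{j=0}^J(2^j+\Lambda)2^{-j}\le C\eta(J+\Lambda).$$
The distance is also at most the diameter of $X$. ∎

**Remark 1.** A crude norm bound is enough. At a small resolution $\eta$, even $B=\eta^{-\log\log(1/\eta)}$ changes the estimate by only a constant factor compared with $B=1$.

An $L$-Lipschitz system can amplify an initial error by $L^t$ in $t$ steps. The weak dependence on $B$ rules out such growth here.

**Corollary 4.** Suppose Assumptions 1 and 2 hold with $X=D$. Let $x,x'\in D_0$ with $|x-x'|\le\eta\le r$. Under any fixed sequence of $t$ controls, the distributions of $\boldsymbol x_t$ started from $x$ and from $x'$ are within Wasserstein distance $C\eta(\Lambda(B^t)+\log(1/\eta))$. For fixed $B$, we have $\Lambda(B^t)=O(t/\log t)$.

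*Proof.* Each $\mathcal T_u$ fixes constants and sees only values on $D$. Hence the $t$-step kernel satisfies Assumption 1 with constant $B^t$, and Theorem 3 applies. ∎

### 5.2 A Sound UMDP Abstraction

Partition $X$ into a set $S$ of cubes of diameter $\eta\le r$, and identify each cell with its center. A UMDP assigns to each pair $(s,u)$ a set $\Gamma_{s,u}$ of distributions on $S$. Cells not contained in $X_{\rm safe}$ are absorbing. The UMDP is *sound* if $(\mathcal T(s'\mid x,u))_{s'\in S}\in\Gamma_{s,u}$ whenever $x\in s\subseteq X_{\rm safe}$.

Let $N_{s,u}$ count the samples for $u$ that start in $s$, and let $\hat\gamma_{s,u}$ be the empirical distribution of their successor cells. Define $\Gamma_{s,u}$ as the $\mathcal W$-ball around $\hat\gamma_{s,u}$ of radius
$$C\Big(\Omega_B(\eta)+\frac{\log(2N_{s,u})}{N_{s,u}^{1/\max\{n,2\}}}+\sqrt{\frac{\log(|S||U|/\delta)}{N_{s,u}}}\Big).$$
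If $N_{s,u}=0$, allow every distribution.

**Corollary 5 (Soundness).** Under Assumptions 1 and 2, for a suitable $C$ and every sampling distribution $P$, this UMDP is sound with probability at least $1-\delta$.

*Proof.* Condition on the starting points. Let $\hat\nu$ be the empirical measure of the $N_{s,u}$ successors, and let $\bar\nu=\mathbb E\hat\nu$. Theorem 3 and convexity give $\mathcal W(\bar\nu,\mathcal T(\cdot\mid x,u))\le C\Omega_B(\eta)$ for all $x\in s$.

The dyadic transport bound [21] states that, for every $J$,
$$\mathcal W(\hat\nu,\bar\nu)\le C2^{-J}+C\sum_{j=1}^J2^{-j}\sum_Q|\hat\nu(Q)-\bar\nu(Q)|,$$
where $Q$ runs over the $2^{jn}$ dyadic subcubes of $X$. By independence and Cauchy–Schwarz, the inner sum has mean at most $(2^{jn}/N_{s,u})^{1/2}$. Choosing $2^J\asymp N_{s,u}^{1/\max\{n,2\}}$ gives the second term of the radius. McDiarmid's inequality and a union bound give the third. Moving mass to cell centers costs at most $\eta$. ∎

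Robust dynamic programming on this UMDP yields valid bounds as in [1], including for unbounded horizons. The corollary also bounds the Wasserstein diameter of the ambiguity sets, which is the quantity used in the convergence analysis of [13].

## 6 Control Synthesis

Here, we use Proposition 2 directly to obtain certificates of optimal width. Write $G=X_{\rm reach}$ and $Y=X_{\rm safe}\setminus G$.

**Assumption 3.** For $x\in D$ and $u\in U$, the measure $\mathcal T(\cdot\mid x,u)$ has a density bounded by $\bar\rho$. The sets $E\in\{G,Y\}$ have finite perimeter, in the sense that $\mathrm{vol}(E\triangle(E+v))\le\kappa|v|$ for all $v$.

The density need not be continuous. In this section, constants may also depend on $B,\bar\rho,\kappa,T$ and $|U|$, which are known to the algorithm. Put
$$w_N=\begin{cases}(\log N/N)^{1/(n+1)},&n\ge2,\\ \log N/\sqrt N,&n=1.\end{cases}$$

### 6.1 Regularity of the Value Functions

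The optimal probability of satisfying $\varphi$ is $V_T$, where
$$V_0=1_G,\qquad Q_{t,u}=\mathcal T_uV_t,\qquad V_{t+1}=1_G+1_Y\max_uQ_{t,u}. \tag{2}$$
Iterating a log-Lipschitz estimate would lose one logarithm per step. We avoid this by tracking the seminorm $[V]=\sup_{j\ge0}2^j\|V-\Phi_jV\|_{L^1}$.

**Lemma 6.** Under Assumptions 1–3, for $t\le T$ we have $[V_t]\le C$. Moreover, $|Q_{t,u}(x)-Q_{t,u}(x')|\le C\eta\log(e/\eta)$ for $x,x'\in D_0$ with $|x-x'|\le\eta\le1$.

*Proof.* The perimeter bound gives $[1_G]\le C$. Suppose $[V_t]\le C$. Then
$$\|\Delta_jV_t\|_{L^1}\le C2^{-j},\qquad\|\Delta_jV_t\|_\infty\le1. \tag{3}$$
By the density bound, $Q_{t,u}=\sum_jg_j$ on $D$, where $g_j=\mathcal T_u\Delta_jV_t$ and $\|g_j\|_D\le C2^{-j}$. Proposition 2(b) gives $\|\nabla g_j\|_{D_1}\le C$ and $\|\nabla^2g_j\|_{D_1}\le C2^j$. Summing $\min\{2^{-j},\eta\}$ over $j$ proves the stated modulus.

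Extend $Q_{t,u}$ by zero outside $D$. Then
$$|Q_{t,u}(x+v)+Q_{t,u}(x-v)-2Q_{t,u}(x)|\le C|v|\qquad(x\in D_0,\ v\in\mathbb R^n).$$
For $|v|\le(1-r)/2$ this follows by summing $\min\{2^{-j},2^j|v|^2\}$, and for larger $v$ it follows from boundedness. As $\phi$ is even, we obtain $\|Q_{t,u}-\Phi_jQ_{t,u}\|_{D_0}\le C2^{-j}$.

Let $F=1_Y\max_uQ_{t,u}$. Outside $Y$ we have $F-\Phi_jF\le0$. Since $F\ge Q_{t,u}-1_{Y^c}$ for every $u$, and $\phi\ge0$, on $Y$ we have
$$F-\Phi_jF\le\max_u(Q_{t,u}-\Phi_jQ_{t,u})+\Phi_j1_{Y^c}.$$
The perimeter bound gives $\int_Y\Phi_j1_{Y^c}\le C2^{-j}$. So the positive part of $F-\Phi_jF$ has integral at most $C2^{-j}$. The negative part has the same integral, because $\int(F-\Phi_jF)=0$. Hence $[V_{t+1}]\le[1_G]+[F]\le C$. ∎

### 6.2 Empirical Dynamic Programming

Take $P=P_D$. Let $\ell_d(x,x')$ be the reproducing kernel in $L^2(P_D)$ of the polynomials of degree at most $d$ in each variable. For $x\in D_0$ and $d\ge1$,
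$$\int\ell_d(x,\cdot)^2\,dP_D=\ell_d(x,x)\le Cd^n,\qquad\|\ell_d(x,\cdot)\|_D\le Cd^n. \tag{4}$$

To see this, note that the kernel is a product, so it suffices to take $n=1$. The $i$-th orthonormal Legendre polynomial is bounded by $C$ on $D_1$ and by $\sqrt{2i+1}$ on $D$ [20]. Direct summation then handles $x'\in D_1$, and the Christoffel–Darboux formula handles $x'\notin D_1$.

Let $J$ be the least integer with $2^J\ge(N/\log N)^{1/(n+1)}$. Put $l_j=\lceil2^j+\Lambda+2\log N\rceil$ and $d_j=C_1l_j$. Define
$$Z_f(x;x',y)=\sum_{j=0}^J\ell_{d_j}(x,x')\,\Delta_jf(y).$$
Each frequency band of $f$ is thus regressed at the degree that Proposition 2 requires.

Split each dataset into $T$ batches of size $\lfloor N/T\rfloor$, numbered from $0$. Partition $D_0$ into cubes $s$, with centers $c_s$ and diameter of order $w_N/\log N$. Start from $\hat V_0=1_G$ and, for $t=0,\dots,T-1$, proceed as follows.

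1. For $x\in s$, let $\hat Q_{t,u}(x)$ be the average of $Z_{\hat V_t}(c_s;\hat x^{(i)},\hat x_+^{(i)})$ over batch $t$ for control $u$, clipped to $[0,1]$.
2. Put $\hat V_{t+1}=1_G+1_Y\max_u\hat Q_{t,u}$.

With $t+1$ steps remaining, the policy $\hat\pi$ selects a control that maximizes $\hat Q_{t,u}(x)$.

### 6.3 Correctness

**Theorem 7 (Correctness).** Under Assumptions 1–3, with $P=P_D$, there are constants $C$ and $N_0$ such that the following holds for $N\ge N_0$, with probability at least $1-1/N$. For every $x$, the interval $[\hat V_T(x)-Cw_N,\ \hat V_T(x)+Cw_N]$ contains both $\Pr_x^{\hat\pi}[\varphi]$ and the optimal probability $V_T(x)$.

*Proof.* Condition on the batches before $t$, and suppose that $f=\hat V_t$ satisfies $\|f-V_t\|_\infty\le\epsilon_t$. Fix $u$ and a center $x$. We bound the mean, range and second moment of the random variable $Z_f=Z_f(x;\hat x,\hat x_+)$.

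*Mean.* By Proposition 2(a), $\mathcal T_u\Delta_jf$ is within $e^{-l_j}$ on $D$ of a polynomial that $\ell_{d_j}$ reproduces. Hence (4) gives
$$|\mathbb EZ_f-\mathcal T_u\Phi_Jf(x)|\le\sum_{j\le J}e^{-l_j}(1+Cd_j^{n/2})\le CJ/N .$$
By Lemma 6 and the density bound, $|\mathcal T_u\Phi_Jf(x)-Q_{t,u}(x)|\le\epsilon_t+C2^{-J}$.

*Range.* Since $d_j\le C(2^j+\log N)$, (4) gives $|Z_f|\le C\sum_{j\le J}d_j^n\le C2^{Jn}$.

*Second moment.* Write $Z_f=Z_{V_t}+Z_{f-V_t}$. The triangle inequality in $L^2$ gives $\mathbb EZ_{f-V_t}^2\le C\epsilon_t^22^{Jn}$. For $i\le j$, (3) gives $\mathcal T_u|\Delta_iV_t\,\Delta_jV_t|\le C2^{-j}$ on $D$. By (4) and Cauchy–Schwarz,
$$\mathbb EZ_{V_t}^2\le C\sum_{i\le j\le J}2^{-j}(d_id_j)^{n/2}\le C\Big(\sum_{j\le J}2^{j(n-1)}+\log^nN\Big)\le\frac{CNw_N^2}{\log N}.$$

Note that $2^{Jn}\log N/N\le C2^{-J}\le Cw_N$. By Bernstein's concentration inequality, the batch average is therefore within $C(\epsilon_t+w_N)$ of $Q_{t,u}(x)$, except with probability $N^{-n-2}$. By Lemma 6, $Q_{t,u}$ varies by at most $Cw_N$ on each cell.

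There are $O(N^{n/2})$ cells. A union bound over cells, controls and steps shows that, with probability at least $1-1/N$,
$$\|\hat Q_{t,u}-Q_{t,u}\|_{D_0}\le\epsilon_{t+1}:=C(\epsilon_t+w_N),\qquad\epsilon_0=0,$$
for all $t<T$ and all $u$. On this event $\|\hat V_{t+1}-V_{t+1}\|_\infty\le\epsilon_{t+1}$, and $\epsilon_T\le Cw_N$.

Finally, let $V_t^{\hat\pi}$ be the value of $\hat\pi$ with $t$ steps remaining. The greedy choice gives
$$0\le V_{t+1}-V^{\hat\pi}_{t+1}\le2\epsilon_{t+1}+\|V_t-V^{\hat\pi}_t\|_\infty .$$
Summing over $t$ completes the proof. ∎

## 7 Tightness of the Bounds

We now show that Theorems 3 and 7 cannot be improved. In our examples all controls act identically, so we omit $u$. The following lemma is used to check that they are well specified with intercept. Put $L_0=\lceil4C_0^2\rceil$.

**Lemma 8.** Let $x\mapsto\nu_x$ be a polynomial of degree at most $m$, $m\ge1$, with values in the signed measures on $D$. Suppose $|\nu_x|(D)\le1$ for $x\in D$. Then $x\mapsto\omega(x)\Psi(\nu_x)$ has $\mathcal H_K$-norm at most $(C_0m)^{m/2}$. If each $\nu_x$ annihilates the polynomials of degree less than $L_0m$, the norm is at most $2^{-m}$.

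*Proof.* Since $\|\Psi(\nu_x)\|_{\mathcal H_k}\le1$ on $D$, the first claim is Lemma 1(a). In the second case, Lemma 1(b) and duality give
$$\|\Psi(\nu_x)\|_{\mathcal H_k}\le\big(C_0/(L_0m)\big)^{L_0m/2}\le(4C_0m)^{-m/2}.$$
Apply Lemma 1(a) again. ∎

### 7.1 The Modulus of Continuity

**Theorem 9.** Write $W(\eta)=\mathcal W(\mathcal T(\cdot\mid\eta e_1),\mathcal T(\cdot\mid0))$.

(a) There is a system supported in $D$ that is $1$-well specified with intercept and has $W(\eta)\ge c\,\eta\log(1/\eta)$ for all sufficiently small $\eta$. In particular, it cannot be written as $\boldsymbol x_+=f(x,\boldsymbol w)$ with $f$ uniformly Lipschitz in $x$.

(b) For every $B\ge1$ and $\eta\in(0,r]$, there is a system supported in $D$ that is $B$-well specified with intercept and has $W(\eta)\ge c\,\Omega_B(\eta)$.

*Proof.* (a) *Construction.* Let $b=81$ and $\theta=127/128$, and fix an integer $j_0$ with $\theta^{j_0}\le1/9$. For $j\ge0$, put $a_j(t)=\tau_{b^j}(t)$ if $j_0$ divides $j$, and $a_j(t)=0$ otherwise. On the circle with normalized measure, define
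$$F_j^t(\vartheta)=1+\tfrac12\big(1+a_j(t)\big)\cos(b^j\vartheta),\qquad\Pi_J^t=\prod_{j=0}^JF_j^t,\qquad\Pi_{-1}^t=1 .$$
If the $p_j$ are trigonometric polynomials of degree at most 2, the mean of $\prod_jp_j(b^j\vartheta)$ is the product of their means. In particular, $\Pi_J^t$ is a probability density for $|t|\le1$.

Let $L=4L_0$. Let $\lambda_J^t$ be the law of $(\cos\vartheta)e_1$ when $\vartheta$ has density $\Pi_J^t(L\vartheta)$. Write $\lambda_*=\lambda^t_{-1}$, which does not depend on $t$. The Fourier coefficients of $\Pi_J^t$ stabilize, so $\lambda_J^t$ converges weakly to some $\lambda^t$. Define
$$\mathcal T(\cdot\mid x)=\lambda_*+\omega(x)(\lambda^{x_1}-\lambda_*).$$

The increment $\Pi_j^t-\Pi_{j-1}^t=\Pi^t_{j-1}(F^t_j-1)$ has degree at most $2b^j$ in $t$ and $L^1$ norm at most 1. Its frequencies have modulus at least $b^j/2$. Hence $\lambda_j^t-\lambda_{j-1}^t$ annihilates the polynomials of degree less than $Lb^j/2=2L_0b^j$. By Lemma 8, the system is well specified with intercept, with bound $\sum_j2^{-2b^j}\le1$.

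*Reduction to the circle.* Let $\mathcal I$ denote the mean-zero primitive. On a line, $\mathcal W$ is the $L^1$ distance between distribution functions. Since $\Pi_J^t$ is even,
$$\mathcal W(\lambda_J^t,\lambda_J^0)=\frac1{\pi L}\int_0^\pi\big|\mathcal I(\Pi_J^t-\Pi_J^0)(L\vartheta)\big|\sin\vartheta\,d\vartheta\ge\frac{\|\mathcal I(\Pi_J^t-\Pi_J^0)\|_1}{3L}. \tag{5}$$
For the inequality, restrict the integral to $[\pi/4,3\pi/4]$, which covers $L_0$ full periods.

Put $A_j=\Pi_{j-1}^0$ and $H_j=A_j\sin(b^j\vartheta)$. Telescoping gives $\Pi_J^t-\Pi_J^0=\frac12\sum_{j\le J}a_j(t)E_j$, where
$$E_j=A_j\cos(b^j\vartheta)\prod_{j<l\le J}F_l^t .$$
Expanding the last product gives
$$E_j=b^{-j}H_j'-b^{-j}A_j'\sin(b^j\vartheta)+\sum_{j<l\le J}A_j\cos(b^j\vartheta)\,F^t_{j+1}\cdots F^t_{l-1}\,(F^t_l-1).$$
The second term has $L^1$ norm at most $1/b$ and frequencies of modulus at least $b^j/2$. The $l$-th summand has norm at most 1 and frequencies of modulus at least $b^l/2$.

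The Bohr–Favard inequality [19] states that $\|\mathcal Ig\|_1\le\frac{\pi}{2M}\|g\|_1$ when all frequencies of $g$ have modulus at least $M$. It yields
$$\|\mathcal IE_j-b^{-j}H_j\|_1\le10\,b^{-j-1}\le b^{-j}/8. \tag{6}$$

*The scales do not cancel.* We have $\|H_j\|_1\ge\int A_j\sin^2(b^j\vartheta)=\frac12$. The inequality $\sqrt{1+v}\le1+v/2-v^2/16$ holds for $|v|\le\frac12$. It gives, for $j<l$,
$$\int\sqrt{|H_jH_l|}\le\int A_j\prod_{j\le i<l}\sqrt{F_i^0}\le\theta^{l-j}.$$
By isolating the largest term, one sees that real numbers $z_j$ satisfy $|\sum z_j|\ge\sum|z_j|-2\sum_{j<l}\sqrt{|z_jz_l|}$. Let $\alpha_j=b^{-j}a_j(t)$, which vanishes unless $j_0$ divides $j$. With all sums over indices at most $J$,
$$\Big\|\sum\alpha_jH_j\Big\|_1\ge\frac12\sum|\alpha_j|-2\sum_{j<l}\sqrt{|\alpha_j\alpha_l|}\,\theta^{l-j}\ge\Big(\frac12-\frac{2\theta^{j_0}}{1-\theta^{j_0}}\Big)\sum|\alpha_j|\ge\frac14\sum|\alpha_j| .$$
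Together with (6), this gives $\|\mathcal I(\Pi_J^t-\Pi_J^0)\|_1\ge\frac1{16}\sum|\alpha_j|$.

Take $t=\eta$. By (F3), $\alpha_j\ge2\eta/\pi$ for every multiple $j$ of $j_0$ with $b^j\le1/\eta$. Letting $J\to\infty$ in (5) gives $\mathcal W(\lambda^\eta,\lambda^0)\ge c\,\eta\log(1/\eta)$. Finally,
$$W(\eta)\ge\mathcal W(\lambda^\eta,\lambda^0)-2\big(1-\omega(\eta e_1)\big),$$
and the last term is $O(\eta^2)$.

(b) Let $m$ be the largest odd integer not exceeding $\max\{1,\min\{\Lambda/C_0,1/\eta\}\}$. Define
$$\mathcal T(\{\pm e_1\}\mid x)=\tfrac12\big(1\pm C_0^{-1/2}\omega(x)\tau_m(x_1)\big).$$
By Lemma 8, this system is well specified with intercept, with bound $C_0^{-1/2}(C_0m)^{m/2}\le B$. By (F3), $W(\eta)\ge cm\eta\ge c\min\{1,\Lambda\eta\}$. This suffices when $\eta$ is bounded below. For small $\eta$, take the better of this example and the one in (a). ∎

**Remark 2.** The logarithm also occurs when $a=0$ in Assumption 1. Let $R\ge3$, and let $U_x$ be uniform on $x+[-2,2]^n$. The kernel $U_x+2^{-n}\omega(x)(\lambda^{x_1}-P_D)$ is nonnegative for $x\in D$. It satisfies Assumption 1 with $a=0$, since convolution with a probability measure is a contraction on $\mathcal H_k$. It has $W(\eta)\ge c\,\eta\log(1/\eta)-C\eta$.

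### 7.2 The Width of Certificates

In this subsection, constants may also depend on $T$ and $|U|$.

**Theorem 10.** Let $T\ge1$, $X_{\rm safe}=D_0$ and $X_{\rm reach}=D_0\cap\{x_1\ge0\}$. There are $c,N_0$ such that the following holds for every $N\ge N_0$, every sampling distribution $P$ on $D$, and every certification procedure. For some system supported in $D$, with density at most 1 and $1$-well specified with intercept, the output is invalid or has width at least $cw_N$ with probability greater than $1/2$.

*Proof.* *Output profiles.* On $D$, define
$$\chi_m(y)=\frac1m\sum_{l=m+1}^{2m}\sin(2l\arcsin y_1),\qquad|\chi_m|\le1 .$$
Substitute $y_1=\sin\vartheta$. For a polynomial $p$, the integrand $\sin(2l\vartheta)\,p(\sin\vartheta)\cos\vartheta$ is invariant under $\vartheta\mapsto\pi-\vartheta$. Its integral over $[-\pi/2,\pi/2]$ is thus half its integral over the circle. It follows that $\chi_mP_D$ annihilates the polynomials of degree at most $2m$.

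With $\beta=\arcsin r$, integration by parts gives
$$\int_0^\beta\sin(2l\vartheta)\cos\vartheta\,d\vartheta=\frac{1-\cos\beta\cos(2l\beta)}{2l}+O(l^{-2}).$$
By Abel summation, the oscillating terms sum to $O(1/m)$ over $m<l\le2m$. Hence
$$\int_G\chi_m\,dP_D=\frac{r^{n-1}\log2}{4m}+O(m^{-2}). \tag{7}$$

*Input profiles.* For $x,z\in D$, define
$$\psi_{z,m}(x)=\prod_{i=1}^n\frac{\tau_{2m+1}(t_i)}{(2m+1)t_i},\qquad t_i=\frac{x_i-z_i}2 .$$
This is a polynomial of degree $2nm$, symmetric in $x$ and $z$. By (F3),
$$\psi_{z,m}(z)=1,\qquad|\psi_{z,m}(x)|\le\min\Big\{1,\frac1{m|x-z|_\infty}\Big\},\qquad\int_D\psi_{z,m}(x)^2\,dz\le Cm^{-n}. \tag{8}$$

*Systems.* We choose a power of two $M$ and a set $\mathcal J$ of scales.

- If $n\ge2$, take $M\asymp(N/\log N)^{1/(n+1)}$ and $\mathcal J=\{M\}$.
- If $n=1$, take $M\asymp\sqrt N$ and let $\mathcal J$ consist of the powers of two in $[\sqrt M,M]$.

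In both cases $|\mathcal J|/M\asymp w_N$. With $L=nL_0$ and a constant $\epsilon\in(0,\frac12]$, put
$$\mathcal T^z(dy\mid x)=\Big(1+\epsilon\,\omega(x)\sum_{m\in\mathcal J}\frac mM\,\psi_{z,m}(x)\,\chi_{Lm}(y)\Big)P_D(dy).$$
Since $\sum_{m\in\mathcal J}m/M\le2$, this is a transition kernel with density at most $2^{1-n}\le1$. By Lemma 8, it is $1$-well specified with intercept.

*Indistinguishability.* Let $\mathrm{KL}_z$ be the Kullback–Leibler divergence of the data under $\mathcal T^z$ from the data under the constant kernel $P_D$. We bound each one-sample divergence by the $\chi^2$-divergence. The functions $\sin(2l\vartheta)$ are orthogonal on $[-\pi/2,\pi/2]$, and distinct $m\in\mathcal J$ use disjoint frequencies. Therefore
$$\mathrm{KL}_z\le CN\epsilon^2\sum_{m\in\mathcal J}\frac m{M^2}\int\psi_{z,m}^2\,dP .$$
By (8),
$$\int_D\mathrm{KL}_z\,dz\le CN\epsilon^2M^{-2}\sum_{m\in\mathcal J}m^{1-n}\le C\epsilon^2\log N .$$

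Let $m_0=\min\mathcal J$. Place a grid of $\lfloor rm_0/2\rfloor^n$ cubes of side $2/m_0$ inside $[-r,0)^n\subset Y$. Let $\mathcal Z$ contain one point of each cube, all at the same offset. By averaging, some offset makes the mean of $\mathrm{KL}_z$ over $\mathcal Z$ at most $C\epsilon^2\log N$.

By Fano's inequality [22], any rule identifies a uniformly chosen $z\in\mathcal Z$ with probability at most $(C\epsilon^2\log N+\log2)/\log|\mathcal Z|$. Since $\log|\mathcal Z|\ge c\log N$, we can fix $\epsilon$ so that this is below $1/2$ for large $N$.

*Separation.* Put $g_z(x)=\mathcal T^z(G\mid x)-P_D(G)$. For distinct $z,z'\in\mathcal Z$ we have $|\psi_{z',m}(z)|\le\frac12$ for all $m\in\mathcal J$. So (7) and (8) give
$$g_z(z)-g_{z'}(z)\ge c\,\frac{|\mathcal J|}M\ge cw_N,\qquad\|g_z\|_{L^1(D)}\le\frac{Cm_0^{-n/2}}M=o(w_N).$$

Under the constant kernel, the value functions (2) are $1_G+v_t1_Y$, with constants $v_t\le r^n$. Write those of $\mathcal T^z$ as $V_t^z=1_G+v_t1_Y+\xi_t$. Since $\chi_m$ is odd in $y_1$,
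$$\xi_0=0,\qquad\xi_{t+1}=1_Y\big((1-v_t)g_z+\mathcal T^z\xi_t\big).$$
The density bound gives $\|\mathcal T^z\xi_t\|_D\le\|\xi_t\|_{L^1}$, which is $o(w_N)$ by induction on $t$. Hence, uniformly on $Y$,
$$V_T^z=v_T+(1-v_{T-1})\,g_z+o(w_N).$$

The functions $V_T^z$, $z\in\mathcal Z$, are thus $cw_N$-separated in the supremum norm. Every policy has satisfaction probability $V_T^z$ under $\mathcal T^z$. A valid certificate of width below $cw_N$ therefore identifies $z$. For some $z$, this happens with probability less than $1/2$. ∎

## 8 Conclusion

For compactly supported transitions, invariance of the Gaussian RKHS modulo constants forces the dynamics to be log-Lipschitz in Wasserstein distance in the interior, and in general no better. The norm bound enters only through $\Lambda\sim\log B/\log\log B$. With bounded densities, regions of finite perimeter and a fixed horizon, the optimal width of a reach-avoid certificate is of order $w_N$. The assumption thus supports polynomial rates, although their exponent still deteriorates with the dimension.

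We have not optimized the constants or tested the algorithm numerically, and the constant in Theorem 7 may grow exponentially with $T$. The optimal dependence on the horizon and the case of unbounded noise remain open.
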